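# Deriving the maxcut semidefinite constraint from a compact linear program takes Θ(n²) rounds of Chvátal–Gomory cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many rounds of Chvátal–Gomory cuts in the edge variables are needed before a formulation of the maxcut problem on $n$ nodes implies the standard semidefinite constraint. We show that $O(n^2)$ rounds suffice for every convex formulation. We also show that $\Omega(n^2)$ rounds are necessary for every formulation by linear and second-order cone constraints of size at most $2^{cn}$, where $c>0$ is an absolute constant, even if continuous auxiliary variables are allowed. When such a formulation implies the triangle inequalities, raising the smallest eigenvalue to $-\varepsilon$ takes $\Theta(n\min\{n,\log(1/\varepsilon)\})$ rounds for $0<\varepsilon\le n^{-7}$. In particular, a rank-1 cut of the semidefinite constraint can have rank $\Omega(n^2)$ with respect to any given compact linear formulation, and this gap is the largest possible up to a constant factor.

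## 1 Introduction

We consider formulations of the maxcut problem of the form

$$\begin{array}{ll}\text{maximize}&\frac14\,L\bullet X,\\ \text{subject to}&X\in\mathcal C,\\ &X_{ij}\in\{-1,+1\},\end{array}\tag{1}$$

where $L$ is the Laplacian of a weighted graph on $n$ nodes and $A\bullet X=\sum_{i,j}A_{ij}X_{ij}$. The 0-1 variables of (1) are $Y_{ij}=(1+X_{ij})/2$, $i<j$.

Let $\mathcal B$ be the box of symmetric $n\times n$ matrices with unit diagonal and entries in $[-1,1]$. Let $\mathcal C^\circ=\{xx^T:x\in\{\pm1\}^n\}$ be the set of cut matrices. A *formulation* is a compact convex set $\mathcal C\subseteq\mathcal B$ whose $\pm1$ points are exactly $\mathcal C^\circ$. Write $X[b]=b^TXb$. We are mainly interested in the following formulations.

(i) The elliptope $\mathcal E=\{X\in\mathcal B:X\succeq0\}$.

(ii) The polytope $\mathcal T\subseteq\mathcal B$ defined by the triangle inequalities $X[b]\ge1$, where $b\in\{0,\pm1\}^n$ has three nonzero entries.

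(iii) Formulations with a *conic quadratic description of size $m$*. These are projections onto $X$ of systems consisting of linear equations and a conic constraint, where the cone is a product of linear and second-order cones of total dimension $m$. The data may be arbitrary real numbers, and the auxiliary variables are continuous.

**Example 1:** Let $n=5$ and let every off-diagonal entry of $\bar X$ be $-1/3$. Then $\bar X\in\mathcal T$. However, $\bar X[\mathbf 1]=-5/3$, so $\bar X\notin\mathcal E$. ■

Çezik and Iyengar [5] extended the Chvátal–Gomory (C-G) procedure to conic programs and used it to compare semidefinite and linear relaxations. They showed that one round of cuts from a single semidefinite constraint gives the subtour elimination inequalities of the traveling salesman problem (their Lemma 1). They also showed that one round applied to $\mathcal E$ gives the triangle inequalities (their Lemma 2). C-G cuts from semidefinite constraints have since been studied in [8, 10, 19].

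Neither lemma shows that a semidefinite constraint saves any rounds over a well-chosen linear program. There are only $O(n^3)$ triangle inequalities. The subtour relaxation has a compact extended formulation and already implies the semidefinite constraint in question [14]. In this paper we determine how large the saving can be for maxcut.

Let $\rho(\mathcal C,\varepsilon)$ be the number of rounds of C-G cuts after which every remaining point of $\mathcal C$ satisfies $X\succeq-\varepsilon I$. We prove that $\rho(\mathcal C,0)=O(n^2)$ for every formulation. We also prove that $\rho(\mathcal C,0)=\Omega(n^2)$ whenever $\mathcal C$ has a conic quadratic description of size at most $2^{cn}$. If such a formulation is contained in $\mathcal T$, then

$$\rho(\mathcal C,\varepsilon)=\Theta\big(n\min\{n,\log(1/\varepsilon)\}\big),\qquad 0\le\varepsilon\le n^{-7}.\tag{2}$$

The closest earlier bounds that we know are as follows.

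- Chvátal, Cook and Hartmann [6] proved a lower bound linear in $n$ on the rank of $\mathcal T$.
- Braun, Fiorini, Pokutta and Steurer [4] showed that small linear programs cannot approximate a semidefinite constraint of this type. Their result does not allow any rounds of cuts.
- For polytopes in $[0,1]^d$, Eisenbrand and Schulz [12] bounded the rank by $O(d^2\log d)$, and Del Pia [9] recently improved this to $O(d^2)$. In our setting this gives $O(n^4)$.
- Rothvoß and Sanità [17] constructed polytopes of rank $\Omega(d^2)$ by adding a fractional vertex to a knapsack polytope.

Our upper bound follows the scaling scheme of [12, 9], but rounds the vector $b$ in place of the normal $bb^T$. Our lower bound takes from [17] the use of a random vector that is hard to approximate, padded with powers of two, and of a point that retreats slowly from round to round. The new difficulty is that the normal of a cut is an arbitrary integer matrix and need not have the form $bb^T$. We show that every cut that could make fast progress has a block close to rank one. We then use discrete Gaussians to extract from that block an integer vector of roughly the square root of its size.

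Section 2 collects the facts about C-G cuts that we need. Sections 3 and 4 prove the upper and the lower bound, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the sum of the singular values, and $\oplus$ forms a block-diagonal matrix. All implied constants are absolute.

## 2 Gomory cuts

Call an affine function $g$ of $X$ *integral* if it has integer coefficients and an integer constant term in the variables $Y_{ij}$. The C-G closure of a compact convex set $\mathcal D\subseteq\mathcal B$ is

$$\mathcal D'=\{X\in\mathcal D:\ g(X)\ge0\text{ for every integral }g\text{ with }g>-1\text{ on }\mathcal D\}.$$

For spectrahedra, this agrees with the description by dual multipliers in [5]; see [8, Section 2.2]. The closure is monotone in $\mathcal D$ and retains all $\pm1$ points. Put $\mathcal C^{(0)}=\mathcal C$ and $\mathcal C^{(r+1)}=(\mathcal C^{(r)})'$. The *rank* of an inequality with respect to $\mathcal C$ is the least $r$ for which it is valid on $\mathcal C^{(r)}$.

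The *rounded psd inequalities* are

$$X[b]\ge1,\qquad b\in\mathbf Z^n,\quad \mathbf 1^Tb\text{ odd}.\tag{3}$$

They include the triangle inequalities and the hypermetric inequalities, for which $\mathbf 1^Tb=1$ (see [11]). Since $X[b]=(\mathbf 1^Tb)^2-4\sum_{i<j}b_ib_j(1-Y_{ij})$, the function $(X[b]-1)/4$ is integral. Hence one round turns $X[b]\ge0$ into (3). In particular, every inequality (3) has rank at most 1 with respect to $\mathcal E$.

**Example 1 (contd):** Averaging the ten inequalities $X_{ij}+X_{il}+X_{jl}\ge-1$ gives $(X[\mathbf 1]-1)/4\ge-2/3$ on $\mathcal T$. Thus $X[\mathbf 1]\ge1$ on $\mathcal T'$, and one round removes $\bar X$. ■

The following fact is standard [18, 7].

**Lemma 1** *Let $\varphi$ be integral and nonnegative on a compact convex set $\mathcal D$. Then $\mathcal D'\cap\{\varphi=0\}\subseteq(\mathcal D\cap\{\varphi=0\})'$.*

**Proof:** Let $g$ be integral with $g>-1$ on $\mathcal D\cap\{\varphi=0\}$. By compactness, $g+N\varphi>-1$ on $\mathcal D$ for some large integer $N$. Hence $g+N\varphi\ge0$ on $\mathcal D'$. ■

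Suppose that $p$ of the variables $Y_{ij}$ are chosen so that every point of $\mathcal C$ at which they are integer is a cut matrix. One can always take $p=\binom n2$. If $\mathcal C\subseteq\mathcal T$ one can take $p=n-1$, because the triangle inequalities force $X_{ij}=X_{1i}X_{1j}$ when the first row is $\pm1$. The next lemma adapts the induction over faces in [12].

**Lemma 2** *Let $\mathcal F_0=\emptyset$, and let $\mathcal F_1,\dots,\mathcal F_J$ be families of integral functions that are nonnegative on $\mathcal C^\circ$. Let $d_1,\dots,d_J$ be positive integers. Suppose that, for each $j$, all members of $\mathcal F_j$ are at least $-d_j$ at every point of $\mathcal B$ where all members of $\mathcal F_{j-1}$ are nonnegative. Then all members of $\mathcal F_J$ are nonnegative on $\mathcal C^{(r)}$, where $r=2(p+\sum_jd_j)$.*

**Proof:** Replace $\mathcal F_j$ by the sequence of families $\{g+l:g\in\mathcal F_j\}$, $l=d_j-1,\dots,0$. We may then assume that every $d_j$ is 1.

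Call $\Phi\subseteq\mathcal B$ an $i$-face if it is obtained by fixing all but $i$ of the $p$ chosen variables at 0 or 1. We show by induction on $i+j$ that $\mathcal F_j$ is nonnegative on $\mathcal C^{(2i+2j)}\cap\Phi$ for every $i$-face $\Phi$. This is clear if $i=0$ or $j=0$.

Otherwise, let $g\in\mathcal F_j$ and $\mathcal D=\mathcal C^{(2i+2j-2)}\cap\Phi$, and let $Y_e$ be a chosen variable that is free on $\Phi$. By induction, $g\ge-1$ on $\mathcal D$, and $g\ge0$ at the points of $\mathcal D$ with $Y_e\in\{0,1\}$. Thus $0<Y_e<1$ on $\mathcal D\cap\{g=-1\}$, and the C-G closure of this set is empty. Lemma 1 with $\varphi=g+1$ gives $g>-1$ on $\mathcal D'$, so $g\ge0$ on $\mathcal D''$.

Finally, $\Phi$ is the zero set of an integral function that is nonnegative on $\mathcal B$. Two more applications of Lemma 1 give $\mathcal C^{(2i+2j)}\cap\Phi\subseteq\mathcal D''$. ■

## 3 Deriving the semidefinite constraint

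In this section $\mathcal C$ is an arbitrary formulation. For $b\in\mathbf Z^n$, the function $X[b]$ is integral and nonnegative on $\mathcal C^\circ$. We apply Lemma 2 to families of such functions, and identify a family with its set of vectors $b$. Note that $|X[v]|\le\|v\|_1^2$ for all $X\in\mathcal B$ and $v\in\mathbf R^n$.

### 3.1 A single inequality

The first lemma uses Maurey's sampling argument [16].

**Lemma 3** *Let $X\in\mathcal B$ and $b_0\in\mathbf Z^n$, and let $k$ be a positive integer. Suppose that $X[b]\ge0$ for all $b\in\mathbf Z^n$ with $\|b-b_0\|_1\le k$. Then $X[v]\ge-2k$ for all $v\in\mathbf R^n$ with $\|v-b_0\|_1\le k$.*

**Proof:** Put $y=v-b_0$. Let $\xi$ equal $\operatorname{sign}(y_i)e_i$ with probability $|y_i|/k$ for each $i$, and equal $0$ with the remaining probability. Let $b$ be $b_0$ plus the sum of $k$ independent copies of $\xi$. Then $b$ is an integer vector with $\|b-b_0\|_1\le k$ and $\mathbb E\,b=v$. Therefore

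$$0\le\mathbb E\,X[b]=X[v]+k\big(\mathbb E\,X[\xi]-X[y/k]\big)\le X[v]+2k.\qquad ■$$

The next lemma is a form of Del Pia's multiscale approximation theorem [9, Theorem 5]. We include a proof for completeness.

**Lemma 4** *Let $c\in\mathbf R^n$. For $j\ge1$, let $\Delta_j$ be the minimum of $\|tc-b\|_1$ over $b\in\mathbf Z^n$ and $t\in[\frac23 4^{-j},\frac43 4^{-j}]$. Then $\Delta_j\le n/2$ and $\sum_j\Delta_j\le4n^2$.*

**Proof:** The first bound follows by rounding. For the second, fix an integer $l\ge1$ and suppose that there are $nl+1$ indices $j$ with $\Delta_j>n2^{-l}$. Divide $\mathbf R^n/\mathbf Z^n$ into $2^{nl}$ cubes of side $2^{-l}$. Two different subset sums of the corresponding vectors $4^{-j}c$ lie in the same cube.

Their difference $tc$ is within $\ell_1$-distance $n2^{-l}$ of $\mathbf Z^n$. If $j$ is the first index at which the two subsets differ, then $|t|\in[\frac234^{-j},\frac434^{-j}]$. This contradicts $\Delta_j>n2^{-l}$. Hence there are at most $nl$ such indices, and $\sum_j\Delta_j\le\sum_{l\ge1}nl\cdot n2^{1-l}=4n^2$. ■

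**Lemma 5** *For nonzero $c\in\mathbf Z^n$, the inequality $X[c]\ge0$ has rank $O(n^2+\log\|c\|_1)$ with respect to $\mathcal C$.*

**Proof:** Let $(t_j,b_j)$ attain $\Delta_j$, and put $t_0=1$, $b_0=c$, $\Delta_0=0$. The ratios $q_j=t_j/t_{j+1}$ lie in $[2,8]$. Choose $J=O(1+\log\|c\|_1)$ with $\|t_Jc\|_1\le1$. Define

$$k_0=1,\qquad k_{j+1}=\Big\lceil\tfrac12(k_j+\Delta_j)+\Delta_{j+1}\Big\rceil,\qquad \mathcal G_j=\{b\in\mathbf Z^n:\|b-b_j\|_1\le k_j\}.$$

By Lemma 4 and induction, $k_j\le\frac32n+2$. Summing the recursion gives

$$\sum_{j=1}^Jk_j\le1+3\sum_j\Delta_j+2J\le1+12n^2+2J.$$

Every $b\in\mathcal G_J$ has $\|b\|_1\le2n+3$, so $X[b]\ge-(2n+3)^2$ on $\mathcal B$. For $b\in\mathcal G_j$ with $j<J$, we have

$$\|b/q_j-b_{j+1}\|_1\le\|b-t_jc\|_1/q_j+\Delta_{j+1}\le k_{j+1}.$$

If $X\in\mathcal B$ is nonnegative on $\mathcal G_{j+1}$, Lemma 3 therefore gives $X[b]\ge-2q_j^2k_{j+1}\ge-128k_{j+1}$. Apply Lemma 2 to the sequence $\mathcal G_J,\dots,\mathcal G_0$, and note that $c\in\mathcal G_0$. ■

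### 3.2 The full constraint

It remains to reduce $X\succeq0$ to vectors whose entries have $O(n\log n)$ bits. Bounds of this order are known for the facets of the hypermetric cone [2]. For our purpose a direct argument suffices.

**Theorem 1** *Let $\mathcal C$ be a formulation.*

*(i) $\rho(\mathcal C,0)=O(n^2)$.*

*(ii) If $\mathcal C\subseteq\mathcal T$, then $\rho(\mathcal C,\varepsilon)=O(n\log(2/\varepsilon))$ for $0<\varepsilon\le1$.*

**Proof:** (i) By Lemma 5 and one further round, there is $r=O(n^2)$ such that (3) holds on $\mathcal C^{(r)}$ whenever $\|b\|_\infty\le2(2n)^n+1$. Suppose that $X\in\mathcal C^{(r)}$ and $Xv=-\eta v$, where $\eta>0$ and $\|v\|_\infty=1$.

Dirichlet's theorem gives an integer $1\le t\le(2n)^n$ and $b\in\mathbf Z^n$ such that $y=b-tv$ satisfies $\|y\|_\infty\le1/(2n)$. Then $\|b\|_\infty\le t$, $\|y\|_1\le\frac12$ and $b^Tv\ge t-\frac12>0$.

The inequalities $X[2b\pm e_i]\ge1$ say that $\|Xb\|_\infty\le X[b]$. Hence $b^TXy\le X[b]$. On the other hand, $b^TXy=X[b]+\eta t\,b^Tv>X[b]$, a contradiction.

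(ii) We use Lemma 2 with $p=n-1$. Begin with the families $\{b\in\mathbf Z^n:\|b\|_1\le k\}$ for $k=1,2,4,\dots$, stopping once $k\ge2n$. The first is nonnegative on $\mathcal B$. By Lemma 3 with $b_0=0$, the step from $k$ to $2k$ can be made with $d_j=8k$. These values sum to $O(n)$.

Continue with the families $\mathcal H_j=\{b\in\mathbf Z^n:\|b\|\le(2^j+1)\sqrt n\}$, $j\ge0$. The family $\mathcal H_0$ is contained in the last family above. Suppose that $X\in\mathcal B$ is nonnegative on $\mathcal H_j$, and let $v$ be a unit vector. Round the coordinates of $2^j\sqrt n\,v$ to adjacent integers, independently and without bias. The result $b$ lies in $\mathcal H_j$, so

$$0\le\mathbb E\,X[b]\le4^jn\,X[v]+n/4.$$

Thus $X\succeq-4^{-j-1}I$, and consequently $X[b]\ge-3n$ for all $b\in\mathcal H_{j+1}$. It follows that $X\succeq-4^{-j-1}I$ holds after $O(n(j+1))$ rounds. ■

## 4 Lower bound for linear and second-order cone formulations

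In this section we construct a vector $b$ for which $X[b]\ge0$ takes $\Omega(n^2)$ rounds. We put $k=\lfloor n/10\rfloor$ and $B=2^k$, and assume throughout that $n$ is sufficiently large.

### 4.1 Integer vectors and matrices

We first need a vector whose multiples stay far from the integer lattice. The following is a variant of [17, Lemma 8].

**Lemma 6** *There is $\alpha\in\{1,\dots,B\}^k$ such that $\|t\alpha-p\|^2\ge k/80000$ for all $p\in\mathbf Z^k$ and all real $t$ with $1\le|t|B\le2^{k/2}$.*

**Proof:** Choose $\alpha$ uniformly at random, and fix $t>0$ in the given range. Then $t\le1/100$. At most $3tB$ integers lie within $1/100$ of the interval $[t,tB]$. Each of them is within $1/100$ of $t\alpha_i$ for at most $0.02/t+1\le0.03/t$ values of $\alpha_i$. Hence $t\alpha_i$ is within $1/100$ of $\mathbf Z$ with probability at most $0.09$.

The probability that this happens for at least $k/2$ coordinates is at most $2^k(0.09)^{k/2}=0.6^k$. The range contains at most $200\cdot2^{k/2}$ positive multiples of $1/(200B)$, and $0.6\sqrt2<1$. So some $\alpha$ avoids this event at all of these multiples.

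Moving $t$ by at most $1/(200B)$ changes each $t\alpha_i$ by at most $1/200$. Thus, for every $t$ in the range, at least $k/2$ coordinates of $t\alpha$ are at distance at least $1/200$ from $\mathbf Z$. ■

The next lemma passes from integer matrices to integer vectors. It says that if an integer matrix is close to a rank-one matrix, then one of the two factors is close to an integer vector after a bounded rescaling. The proof uses discrete Gaussians and Poisson summation in the manner of Banaszczyk [3].

**Lemma 7** *There is an absolute constant $C_1\ge1$ with the following property. Let $A=wv^T+E$ be an integer $k\times k$ matrix, where $w,v\in\mathbf R^k$ and $\|E\|_*<\nu$. Then there are $p\in\mathbf Z^k$ and $\tau\in\mathbf R$ such that*

$$1/C_1\le|\tau|\le C_1,\qquad\min\{\|p-\tau w\|^2,\ \|p-\tau v\|^2\}\le C_1\nu.$$

**Proof:** If $\|v\|^2\le\nu$, take $p=0$ and $\tau=1$. Assume therefore that $\|v\|^2>\nu$. Let $P=(E^TE)^{1/2}+\eta I$, where $\eta>0$ is chosen so that $\operatorname{Tr}P=\nu$, and put $Q=vv^T+P$.

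Let $z$ and $y$ be random points of $\mathbf Z^k$ with probabilities proportional to $\exp(-\pi z^TQz)$ and $\exp(-\pi y^TQ^{-1}y)$, respectively. Completing the square and applying Poisson summation gives, for all $u\in\mathbf R^k$,

$$\mathbb E\,e^{2\pi u^TQz}=e^{\pi u^TQu}\,\mathbb E\cos(2\pi u^Ty),\qquad \mathbb E\,e^{2\pi u^Ty}=e^{\pi u^TQu}\,\mathbb E\cos(2\pi u^TQz).\tag{4}$$

Comparing the terms of second order in $u$ yields

$$\mathbb E(u^TQz)^2+\mathbb E(u^Ty)^2=\frac{u^TQu}{2\pi}.\tag{5}$$

In particular, $\mathbb E\,zz^T\preceq Q^{-1}\preceq P^{-1}$ and $\mathbb E\,yy^T\preceq Q$.

Now fix $u=Q^{-1}v$ and put $\kappa=u^TQu=v^TQ^{-1}v$. Since $Q\succeq vv^T$, we have $\kappa\le1$. By the Cauchy–Schwarz inequality,

$$\kappa\ge\frac{\|v\|^4}{v^TQv}\ge\frac{\|v\|^2}{\|v\|^2+\nu}\ge\frac12.$$

There are two candidates for $(p,\tau)$. The first is $p_1=Az$ with $\tau_1=v^Tz$. It satisfies

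$$\mathbb E\|p_1-\tau_1w\|^2=\mathbb E\|Ez\|^2\le\operatorname{Tr}(E^TEP^{-1})\le\nu.$$

The second is $p_2=y$ with $\tau_2=u^Ty$. Since $(I-vu^T)Q(I-uv^T)=P-(1-\kappa)vv^T\preceq P$, it satisfies

$$\mathbb E\|p_2-\tau_2v\|^2\le\nu.$$

By (5), $\mathbb E\tau_i^2\ge1/(8\pi)$ for some $i\in\{1,2\}$. By (4), $\mathbb E\cosh\tau_i\le e^{1/(4\pi)}$, and so $\mathbb E\tau_i^4\le24(e^{1/(4\pi)}-1)\le2$. The Paley–Zygmund inequality shows that $\tau_i^2\ge1/(16\pi)$ with probability at least $1/(512\pi^2)$.

By Markov's inequality, the probability that $|\tau_i|>C_1$ or that the squared error exceeds $C_1\nu$ is at most $2/C_1^4+1/C_1$. For large $C_1$, some outcome therefore has all the required properties. ■

### 4.2 The initial violation

The size of the formulation enters only through the next lemma. For linear programs it follows from [4]. For exact second-order cone descriptions of the cut polytope, an exponential bound is proved in [13]. We derive the approximate statement that we need from the following case of [4, Lemma 4].

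Let $k'\equiv3\pmod4$ and $l=(k'+1)/4$. Let $R$ be a nonnegative rank-one matrix whose rows and columns are indexed by the $l$-subsets of $\{1,\dots,k'\}$. Let $\operatorname{avg}_iR$ be the average of $R_{ST}$ over the pairs with $|S\cap T|=i$. Then

$$\tfrac34\operatorname{avg}_0R-\operatorname{avg}_1R\le2^{-\Omega(l)}\max\{R_{ST}:|S\cap T|\le1\}.\tag{6}$$

**Lemma 8** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal L$ be a set of symmetric $k\times k$ matrices that contains all $k\times k$ cut matrices and has a conic quadratic description of size $m\le2^{c_0k}$. Then there are $\bar X\in\mathcal L$ and $h\in\mathbf Z^k$ with $\|h\|_1\le k$ and $\bar X[h]\le-1$.*

**Proof:** Take the largest $k'<k$ with $k'\equiv3\pmod 4$. For $l$-subsets $S,T$ of $\{1,\dots,k'\}$, put $h_S=\mathbf 1_S+(2-l)e_k$ and $x_T=\mathbf 1-2\cdot\mathbf 1_T$. Then $\|h_S\|_1\le k$. Suppose that all the inequalities $X[h_S]+1\ge0$ are valid on $\mathcal L$. Their slacks at the matrices $x_Tx_T^T$ are

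$$\Sigma_{ST}=1+4(1-|S\cap T|)^2\le k^2.$$

We factor $\Sigma$ as in [15]. A second-order cone of dimension $j\ge3$ can be represented by $j-2$ cones of dimension three. So we may assume that the cone is a product of at most $m$ closed convex cones of dimension at most three. Replace it by its smallest face containing all feasible slack vectors. This face is again such a product, and its relative interior contains a feasible slack vector.

Conic duality now expresses $X[h_S]+1$, on the feasible set, as a nonnegative constant plus one nonnegative linear function of each factor. Evaluating at fixed lifts of the matrices $x_Tx_T^T$ writes $\Sigma$ as a sum of at most $m+1$ nonnegative matrices of rank at most three.

The rows of each summand lie in an $\ell_\infty$-ball of radius $k^2$ in a space of dimension at most three. Put $\eta=1/(m+1)$. By volume, a maximal $\eta$-separated set of these rows has at most $(1+2k^2/\eta)^3$ members. Replace every row by a member within distance $\eta$, and add the summands again. The resulting matrix $\widetilde\Sigma$ differs from $\Sigma$ by at most 1 in each entry. It is a sum of $O(k^6(m+1)^4)$ nonnegative rank-one matrices.

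The entries of $\widetilde\Sigma$ lie in $[4,6]$ when $|S\cap T|=0$ and in $[0,2]$ when $|S\cap T|=1$. Summing (6) over the rank-one terms gives $1\le O(k^6(m+1)^4)\,2^{-\Omega(k)}$. This is false if $c_0$ is small enough. ■

### 4.3 The construction

A *counter of range* $N=2^j$, $j\ge1$, is a set of $2j+1$ nodes with weights

$$1,2,\dots,N/2,\qquad1,2,\dots,N/2,\qquad N.$$

Given an even integer $\sigma$ with $|\sigma|\le N$, we *fill the counter with target* $\sigma$ by assigning signs as follows.

(i) Give the first $j$ nodes uniform random signs. Their weighted sum $z$ is uniform on the odd integers in $(-N,N)$.

(ii) Give the last node the sign $\chi$ of $\sigma-z$.

(iii) The number $z'=\sigma-z-N\chi$ is odd and lies in $(-N,N)$. Give the middle $j$ nodes the unique signs with weighted sum $z'$.

The total weighted sum is $\sigma$. Since $z'\equiv\sigma-z+N\pmod{2N}$, the middle signs are also uniform on $\{\pm1\}^j$. Therefore *the last sign has mean $\sigma/N$, and all other signs have mean zero*. Different counters are always filled with independent randomness.

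Let $N$ be the least power of two with $N\ge10kB$. Choose the following disjoint sets of nodes:

- three sets $I,J,H$ of size $k$;
- a counter $K_0$ of range $N$, with last node $u_0$;
- two counters $K_1,K_2$ of range $8N$, with last nodes $u_1,u_2$.

These use $9k+O(\log k)<n$ nodes. The remaining *spare* nodes always receive independent uniform signs. Put $F=I\cup J\cup H$ and $V=F\cup K_0$. The *moment matrix* $\mathbb E\,xx^T$ of a random sign vector $x$ is a convex combination of cut matrices.

Let $X_{\rm out}$ be the moment matrix of the nodes outside $V$ when $K_1$ and $K_2$ are filled with target 0. Let $X_{\rm in}$ be the moment matrix of $I\cup J\cup K_0$ when $x_{I\cup J}$ is uniform and $K_0$ is filled with target $-2\alpha^T(x_I+x_J)$. Here $\alpha$ is the vector of Lemma 6.

Suppose that the formulation $\mathcal C$ has a conic quadratic description of size at most $2^{c_0k}$. Consider the set of matrices $X_H$, indexed by $H$, for which $X_H\oplus X_{\rm in}\oplus X_{\rm out}\in\mathcal C$. This set has a description of the same size. It contains all cut matrices, because multiplying the signs on $H$ by one independent uniform sign makes the cross moments vanish. Lemma 8 gives $\bar X$ and $h\in\mathbf Z^k$ with

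$$X^*:=\bar X\oplus X_{\rm in}\oplus X_{\rm out}\in\mathcal C,\qquad\bar X[h]\le-1,\qquad\|h\|_1\le k.$$

**Example 1 (contd):** For $\mathcal C=\mathcal T$, Lemma 8 is not needed. Take the $5\times5$ matrix of Example 1, padded with an identity block, and let $h$ be the indicator vector of its five nodes. A triangle that meets two blocks has at most one nonzero entry, so $X^*\in\mathcal T$. ■

Define $a\in\mathbf Z^V$ by $a_I=a_J=2\alpha$, $a_H=Bh$, and the counter weights on $K_0$. The entries of $a_F$ are even, $\|a_F\|_1\le N/2$, and $\|a\|_1\le4N$. Define $b\in\mathbf Z^n$ to be $2a$ on $V$, the counter weights on $K_1\cup K_2$, and zero on the spare nodes. Then $\|b\|=O(kB)$.

We use two families of moment matrices.

(a) Let $s$ be a function from $\{\pm1\}^F$ to the even integers in $[-N/2,N/2]$. Choose $x_F$ uniformly, fill $K_0$ with target $s(x_F)-a_F^Tx_F$, and fill $K_1,K_2$ with target 0. Then $a^Tx_V=s(x_F)$. The moment matrix has the form $X(s)=Z(s)\oplus X_{\rm out}$. The set $V$ splits into four groups, namely $F$ and the three parts of $K_0$, and each group has the identity as its moment matrix. Hence $\|Z(s)\|\le4$.

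(b) Let $S\subseteq V$ and $T=V\setminus S$. Choose $x_V$ uniformly, fill $K_1$ with target $-2a_S^Tx_S$, and fill $K_2$ with target $-2a_T^Tx_T$. Then $b^Tx=0$. Call the moment matrix $X^S$.

With $S$ a uniform random subset of $V$, put

$$X^0=\tfrac12X(0)+\tfrac12\,\mathbb E_S\,X^S,\qquad X^1=X(B),$$

where $0$ and $B$ denote constant functions. Then $X^0,X^1\in\operatorname{conv}(\mathcal C^\circ)$, and

$$X^0[b]=0,\qquad X^1[b]=4B^2,\qquad X^*[b]\le-4B^2.\tag{7}$$

### 4.4 The effect of a round of cuts

The next lemma shows that a valid integral inequality has large slack at $X^0$ or at $X^1$, unless its violation at $X^*$ is controlled by its slack at $X^0$.

**Lemma 9** *There is an absolute constant $\delta>0$ with the following property. Let $f(X)=\gamma+W\bullet X$ be nonnegative on $\mathcal C^\circ$, where $W$ is a symmetric integer matrix with zero diagonal. If $f(X^0)\le\delta k$ and $f(X^1)\le2^{k/2}$, then $f(X^*)\ge-k^3f(X^0)$.*

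**Proof:** Put $D=f(X^0)$ and $\lambda=f(X^1)$. Both are nonnegative. Steps 1 and 2 use only that $f$ is nonnegative on $\mathcal C^\circ$.

*Step 1: the structure of $W$ on $V$.* We show that there are $M\in\mathbf R$, a vector $\theta\in\mathbf R^V$ with $\theta_{u_0}=0$, and a symmetric matrix $E$ such that

$$W_{ij}=Ma_ia_j+\theta_ia_j+a_i\theta_j+E_{ij}\quad(i,j\in V,\ i\ne j),\qquad\|E\|_*\le8D.\tag{8}$$

For $i,j\in V$, define

$$R_{ij}=\Big(e_i-\frac{a_i}{4N}e_{u_1}\Big)^TW\Big(e_j-\frac{a_j}{4N}e_{u_2}\Big).$$

Fix $S\subseteq V$, put $T=V\setminus S$, and let $U$ be an $S\times T$ matrix with $\|U\|\le1$. We couple $x_S$ and $x_T$ by Krivine's rounding (see [1]). The spectral norm is submultiplicative under entrywise products, so the matrix with entries $-\sin(\pi U_{ij}/4)$ has norm at most $\sinh(\pi/4)<1$. It is therefore the cross-covariance of two standard Gaussian vectors. Let $x_S$ and $x_T$ be their sign vectors. Each is uniform, and the arcsine formula gives $\mathbb E\,x_ix_j=-U_{ij}/2$ for $i\in S$, $j\in T$.

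Fill $K_1$ and $K_2$ as in (b). The law of the signs on $S\cup K_1$ does not depend on $U$, and neither does the law of the signs on $T\cup K_2$. Given $x_V$, these two groups are independent, with conditional means

$$\sum_{i\in S}x_i\Big(e_i-\frac{a_i}{4N}e_{u_1}\Big)\qquad\text{and}\qquad\sum_{j\in T}x_j\Big(e_j-\frac{a_j}{4N}e_{u_2}\Big).$$

The case $U=0$ has moment matrix $X^S$. Hence

$$0\le\mathbb E\,f(xx^T)=f(X^S)-\sum_{i\in S,\,j\in T}R_{ij}U_{ij}.\tag{9}$$

Let $E$ be the off-diagonal part of $(R+R^T)/2$, and now let $U$ be a symmetric $V\times V$ matrix with $\|U\|\le1$. For random $S$, each ordered pair of distinct nodes lies in $S\times T$ with probability $1/4$. Applying (9) to the submatrices of $U$ gives

$$E\bullet U=4\,\mathbb E_S\sum_{i\in S,\,j\in T}R_{ij}U_{ij}\le4\,\mathbb E_Sf(X^S)\le8D.$$

Thus $\|E\|_*\le8D$. Expanding $R_{ij}$ shows that $W_{ij}-E_{ij}=\phi_ia_j+a_i\phi_j$ for $i\ne j$, where

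$$\phi_i=\frac{W_{iu_1}+W_{iu_2}}{8N}-\frac{a_iW_{u_1u_2}}{32N^2}.$$

Taking $M=2\phi_{u_0}/N$ and $\theta=\phi-Ma/2$ gives (8).

*Step 2: bounds on $M$ and $\theta$.* By (8), there is a constant $\gamma_1$ such that, for every symmetric $V\times V$ matrix $Z$ with unit diagonal,

$$f(Z\oplus X_{\rm out})=\gamma_1+M\,Z[a]+2\theta^TZa+E\bullet Z.\tag{10}$$

In family (a) we have $|E\bullet Z(s)|\le32D$. Since $Z(0)a=0$ and $0\le f(X(0))\le2D$, it follows that $|\gamma_1|\le34D$.

Given $x_F$, every sign in $K_0$ except the last has mean zero, and $\theta_{u_0}=0$. Hence $\theta^TZ(s)a=\mathbb E[s\,\theta_F^Tx_F]$, and

$$\big|f(X(s))-M\,\mathbb E\,s^2-2\,\mathbb E[s\,\theta_F^Tx_F]\big|\le66D.$$

The choice $s\equiv B$ gives

$$|\lambda-MB^2|\le66D.\tag{11}$$

Next take $s=-\sigma\operatorname{sign}(\theta_F^Tx_F)$, with $\operatorname{sign}(0)=1$. Khintchine's inequality gives $\mathbb E|\theta_F^Tx_F|\ge\|\theta_F\|/2$. Since $f(X(s))\ge0$, we obtain

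$$\sigma\|\theta_F\|\le M\sigma^2+66D\qquad\text{for all even }\sigma\in[2,N/2].\tag{12}$$

In particular, $|M|B^2$ and $B\|\theta_F\|$ are both $O(\lambda+D)$.

Now apply (10) to $Z=\bar X\oplus X_{\rm in}$. The vector $Za$ equals $B\bar Xh$ on $H$ and vanishes elsewhere. Thus $\|Za\|\le k^{3/2}B$ and $|Z[a]|\le k^2B^2$. Also $\|Z\|\le k$. It follows that

$$|f(X^*)|=O\big(k^2(\lambda+D)\big).\tag{13}$$

*Step 3: integrality.* We claim that, for a small enough absolute constant $\delta\le1/132$, no function $f$ of the given form satisfies

$$D\le\delta k\qquad\text{and}\qquad k\le\lambda\le2^{k/2}.\tag{14}$$

Suppose that (14) holds. By (11), $M>0$, and $\mu=\sqrt M$ satisfies $\sqrt{k/2}\le\mu B\le2\cdot2^{k/4}$. Hence the interval $[\sqrt{\delta k}/\mu,\ 2\sqrt{\delta k}/\mu]$ lies in $[2,B]$ and contains an even integer $\sigma$. For this $\sigma$, inequality (12) gives

$$\|\theta_F\|\le68\,\mu\sqrt{\delta k}.$$

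Put $w=2\mu\alpha+\theta_I/\mu$ and $v=2\mu\alpha+\theta_J/\mu$. By (8), the integer block $W_{IJ}$ satisfies

$$W_{IJ}-wv^T=E_{IJ}-\theta_I\theta_J^T/M,\qquad\|W_{IJ}-wv^T\|_*\le(8+68^2)\,\delta k.$$

Both $w$ and $v$ are within $68\sqrt{\delta k}$ of $2\mu\alpha$. Lemma 7 with $\nu=5000\,\delta k$ therefore gives $p\in\mathbf Z^k$ and $1/C_1\le|\tau|\le C_1$ such that

$$\|p-2\tau\mu\alpha\|^2=O(\delta k).$$

For large $k$, the number $t=2\tau\mu$ satisfies $1\le|t|B\le2^{k/2}$. If $\delta$ is small enough, this contradicts Lemma 6, and the claim follows.

*Step 4: scaling.* Under the hypotheses of the lemma, the claim gives $\lambda<k$. If $\lambda>0$, put $j=\lceil k/\lambda\rceil$, so that $k\le j\lambda\le2k$. Applying the claim to $jf$ gives $jD>\delta k$, and so $\lambda\le2D/\delta$. The last inequality also holds when $\lambda=0$. By (13), $|f(X^*)|=O(k^2D)$, which is at most $k^3D$ for large $k$. ■

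**Theorem 2** *There is an absolute constant $c>0$ such that the following holds for all large $n$. Let $\mathcal C$ be a formulation with a conic quadratic description of size at most $2^{cn}$. Then there is $b\in\mathbf Z^n$ such that, for every integer $0\le r\le cn^2$, some $X_r\in\mathcal C^{(r)}$ satisfies*

$$X_r[b]<-n^{-6}e^{-r/(cn)}\|b\|^2.\tag{15}$$

*Consequently, $\rho(\mathcal C,\varepsilon)=\Omega(n\min\{n,\log(1/\varepsilon)\})$ for $0\le\varepsilon\le n^{-7}$.*

**Proof:** Take $b,X^0,X^1,X^*$ from Section 4.3. Put $\Gamma=\delta k/4$, $\Lambda=2^{k/2}/4$ and $\eta_0=1/(2k^3)$. Define

$$X_0=(1-\eta_0)X^0+\eta_0X^*,\qquad X_{r+1}=\Big(1-\frac1\Gamma-\frac1\Lambda\Big)X_r+\frac1\Gamma X^0+\frac1\Lambda X^1.$$

Then $X_r=(1-\beta_r-\eta_r)X^0+\beta_rX^1+\eta_rX^*$, where

$$0\le\beta_r\le\Gamma/\Lambda,\qquad\eta_0e^{-4r/\Gamma}\le\eta_r\le\eta_0,\qquad1-\beta_r-\eta_r\ge\tfrac12.$$

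We show by induction that $X_r\in\mathcal C^{(r)}$. Clearly $X_0\in\mathcal C$. If $X_r\in\mathcal C^{(r)}$, then $X_{r+1}\in\mathcal C^{(r)}$ by convexity. Let $g$ be integral with $g>-1$ on $\mathcal C^{(r)}$. Then $g(X_r)>-1$, and $g\ge0$ on $\operatorname{conv}(\mathcal C^\circ)$.

If $g(X^0)\ge\Gamma$ or $g(X^1)\ge\Lambda$, the recursion gives $g(X_{r+1})\ge-1+1=0$. Otherwise Lemma 9 applies to $f=4g$, and

$$g(X_{r+1})\ge\tfrac12g(X^0)-\eta_0k^3g(X^0)=0.$$

Hence $X_{r+1}\in\mathcal C^{(r+1)}$.

For $r\le k\Gamma/16$ we have $\eta_r\ge\eta_0e^{-k/4}\ge2\Gamma/\Lambda$. By (7) and $\|b\|=O(kB)$,

$$X_r[b]\le4B^2(\beta_r-\eta_r)\le-2B^2\eta_r\le-\Omega(k^{-5})\,e^{-4r/\Gamma}\|b\|^2.$$

This gives (15) for a small enough $c$.

Finally, if $\varepsilon\le n^{-7}$, then $n^{-6}\ge\varepsilon^{6/7}$. So $X_r$ has an eigenvalue below $-\varepsilon$ whenever $r\le\min\{cn^2,\ \frac{cn}7\ln(1/\varepsilon)\}$. ■

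Theorems 1 and 2 together give (2). They also settle the comparison raised in Section 1.

**Corollary 1** *Let $\mathcal C$ be a formulation.*

*(i) Adding the constraint $X\succeq0$ to $\mathcal C$ lowers the rank of any valid inequality by at most $O(n^2)$.*

*(ii) If $\mathcal C$ is as in Theorem 2, the largest rank of a rounded psd inequality with respect to $\mathcal C$ is $\Theta(n^2)$. With respect to $\mathcal C\cap\mathcal E$ it is at most 1.*

*(iii) The largest rank of a hypermetric inequality with respect to $\mathcal T$ is $\Theta(n^2)$.*

**Proof:** With $\rho=\rho(\mathcal C,0)=O(n^2)$, we have $\mathcal C^{(\rho+r)}\subseteq(\mathcal C\cap\mathcal E)^{(r)}$. Together with the remark after (3), this gives (i) and all the upper bounds.

Let $j$ be a spare node. The off-diagonal entries of $X_r$ in row $j$ vanish, so $X_r[b+e_j]=X_r[b]+1<1$ for $r\le cn^2$. Some sign vector $x$ has $b^Tx=0$ and $x_j=1$. Hence $\mathbf 1^T(b+e_j)$ is odd, and (ii) follows.

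For (iii), use the map $X_{il}\mapsto x_ix_lX_{il}$. It complements some of the 0-1 variables, so it commutes with the C-G closure. It preserves $\mathcal T$ and turns $X[b+e_j]\ge1$ into a hypermetric inequality. ■

## 5 Conclusion

Çezik and Iyengar observed that one round of C-G cuts takes the semidefinite relaxation of maxcut inside the triangle relaxation. We have shown that the reverse passage takes $\Theta(n^2)$ rounds. The order is the same for every linear or second-order cone formulation of size at most $2^{cn}$. Thus the rank-one multipliers used in [5] already give, up to a constant factor, the largest saving in rank that this semidefinite constraint can provide.

The lower bound concerns C-G cuts in the edge variables. It does not cover split cuts, mixed-integer cuts involving the auxiliary variables, or formulations with additional integer variables. We have also not determined the order of $\rho(\mathcal C,\varepsilon)$ for $\varepsilon>n^{-7}$, where it may depend on the formulation.
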